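\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand\E{\mathbb{E}}
\newcommand\bx{\mathbf{x}}
\newcommand\bg{\mathbf{g}}
\newcommand\bW{\mathbf{W}}
\newcommand\cA{\mathcal{A}}
\newcommand\cB{\mathcal{B}}
\newcommand\cD{\mathcal{D}}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\PD{\mathrm{PD}}

\begin{document}
\begin{frontmatter}

\title{When Is Balanced Group Convolution Balanced? A Square-Root Threshold and a Cascade of Condensation Transitions in Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Balanced group convolution splits $n$ channels into $N$ groups and lets the groups communicate through their mean.
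The mean is intended to spread the features over the groups, but the existing theory concerns only the approximation error of one layer.
In this paper, we determine how a deep linear stack of these layers, at Gaussian initialization, distributes the signal energy among the groups.
The energy is asymptotically evenly spread at all depths if and only if $N=o(\sqrt n)$.
For $N=n^\beta$ with $\beta>1/2$, it condenses on a bounded number of groups, and at large depth their shares follow the Poisson--Dirichlet law with parameter $\beta/(3\beta-1)$.
This law is reached through infinitely many discontinuous transitions, which occur at explicit depths of order $(n/N)\log N$.
When $\beta$ is close to $1/2$, the condensate dissolves completely and forms again many times.
We also show that a rescaling of the mean removes the threshold without changing the cost or the approximability of the layer.
\end{abstract}

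\begin{keyword}
Group convolution \sep Signal propagation \sep Random energy model \sep Poisson--Dirichlet distribution
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{Sec:Int}
Group convolution~\citep{KSH} lowers the cost of a layer with $n$ channels by processing $N$ groups of $b=n/N$ channels separately.
Since isolated groups perform poorly, several ways of connecting them have been developed, including channel shuffling~\citep{Zhang} and two-level group convolution~\citep{LPL22}.
In the balanced group convolution~(BGC) of \citet{LPL23}, each group receives an additional convolution of the mean of all groups.

\citet{LPL23} motivate the mean as a way to distribute features across the groups, and they prove an approximability estimate for a single layer with i.i.d.\ input channels.
Whether the features remain distributed after many layers is a separate matter.
Each layer multiplies the energy of each group by a random factor, which drives the groups apart, and only the mean brings them together again.
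This leads to the following question, which does not appear to have been studied:
\begin{quote}
\textit{Does a deep stack of balanced group convolutions keep its groups balanced? If it does not, how is the signal shared among them at a given depth?}
\end{quote}

We answer it for linear stacks with Gaussian weights.
Let $p_k$ be the fraction of the squared norm of the output that lies in the $k$th group after $L$ layers, and suppose that all weights have the same variance.
We show that the expected relative entropy of $(p_k)$ with respect to the uniform distribution is at most $4N^2/n+12N/n$ for every $L$, and that the resulting threshold $N\asymp\sqrt n$ is sharp.

Our principal result describes what happens beyond the threshold.
Let $N=n^\beta$ with $1/2<\beta<1$, put $\kappa=2-1/\beta$, and let $L\sim\tau b\log N$.
Suppose that
\begin{equation}
\label{eq:intro}
\kappa j+\bigl(\sqrt\tau-\sqrt j\bigr)_+^2
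\end{equation}
has a unique minimizer $j$ among the positive integers, which excludes only a discrete set of $\tau$.
If $\tau>j$, the ranked shares converge to the Poisson--Dirichlet law $\PD(\sqrt{j/\tau})$.
If $\tau\le j$, the largest share tends to zero.
The dominant part of the signal passes through the mean $j-1$ times, and each time this integer increases, the limit law jumps to a less concentrated one.
The concentration is therefore a sawtooth function of the depth.

The contributions of this paper are the following.
\begin{itemize}
\item We give a balance estimate that is uniform in the depth, and a necessary and sufficient condition for balance (Theorem~\ref{thm:balance}).
\item We find the limit law of the shares at the threshold (Theorem~\ref{thm:critical}).
\item Beyond the threshold, we find all transition depths and the limit law at every other depth, for both bounded and growing group sizes (Theorem~\ref{thm:cascade}).
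\end{itemize}

Section~\ref{Sec:Pre} reduces the network to a Markov chain of energies, and Section~\ref{Sec:Main} contains the theorems and their proofs.
Section~\ref{Sec:Comp} relates them to earlier work.
Explicit values are given in Section~\ref{Sec:Num}, and limitations are discussed in Section~\ref{Sec:Conc}.

\section{Deep balanced group convolution}
\label{Sec:Pre}
Let $n=Nb$ with $N\ge2$.
We write the features after $t$ layers as $\bx_t=(\bx_t^1,\dots,\bx_t^N)$, where $\bx_t^k\in\mathbb R^b$.
A stack of BGC layers is given by
\begin{equation}
\label{eq:bgc}
\bx_{t+1}^k=\bW_{t+1}^{kk}\bx_t^k+\bar\bW_{t+1}^k\bar\bx_t,\qquad
\bar\bx_t=\frac1N\sum_{k=1}^N\bx_t^k .
\end{equation}
For $1\times1$ kernels, this is the recursion at each pixel.
For kernels of any size with stride one and circular padding, it is the recursion for the globally average-pooled features, because a kernel acts on a spatial average as multiplication by the sum of its parameters.

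\begin{assumption}
\label{ass:init}
The entries of $\bx_0$, $\bW_t^{kk}$, and $\bar\bW_t^k$ are independent centered Gaussians with variances $1$, $1/b$, and $\sigma^2/b$, respectively, where $\sigma>0$.
\end{assumption}

Assumption~\ref{ass:init} is in force throughout.
We define the energies, the shares, and the imbalance by
\[
e_k(t)=\frac{\|\bx_t^k\|^2}{b},\quad Z_t=\sum_ke_k(t),\quad p_k(t)=\frac{e_k(t)}{Z_t},\quad
\cD(p)=\sum_kp_k\log(Np_k).
\]
A common factor in the weights does not affect the shares, so initializing every block as in \citet{He} corresponds to $\sigma=1$.
The strength of the coupling is measured by
\[
a=\frac{\sigma^2}{N},\qquad \alpha=ab=\frac{\sigma^2n}{N^2}.
\]

Put $\mu_t=\sigma^2\|\bar\bx_t\|^2/b$.
Given $\bx_0,\dots,\bx_t$, the vectors $\bx_{t+1}^k$ are independent centered Gaussians with covariances $(e_k(t)+\mu_t)I$.
Hence $\bx_{t+1}^k=(e_k(t)+\mu_t)^{1/2}\bg_{t+1}^k$, where $\bg_0^k=\bx_0^k$ and all $\bg_t^k$ are independent standard Gaussian vectors.
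The variables $\xi_k(t)=\|\bg_t^k\|^2/b$ are i.i.d.\ copies of $\xi=\chi_b^2/b$, which has mean $1$ and variance $2/b$.
They are independent of the directions $\omega_t^k=\bg_t^k/\|\bg_t^k\|$.
We obtain $e_k(0)=\xi_k(0)$ and
\begin{equation}
\label{eq:chain}
\begin{gathered}
e_k(t+1)=(e_k(t)+\mu_t)\,\xi_k(t+1),\\
\mu_t=\frac aN\zeta_tZ_t,\qquad
\zeta_t=\Bigl\|\sum_k\sqrt{p_k(t)}\,\omega_t^k\Bigr\|^2 .
\end{gathered}
\end{equation}

Let $\cF_t$ be generated by the vectors $\bg_s^k$ with $s<t$ and the numbers $\xi_k(t)$.
The directions $\omega_t^k$ are independent of $\cF_t$.
Their inner products, taken over pairs $k<l$, are centered and uncorrelated with variance $1/b$.
Therefore
\begin{equation}
\label{eq:zeta}
\E[\zeta_t\mid\cF_t]=1,\qquad \E[\zeta_t^2\mid\cF_t]\le1+2/b\le3 .
\end{equation}
With $\hat p_k(t)=(p_k(t)+a\zeta_t/N)/(1+a\zeta_t)$, the share $p_k(t+1)$ is proportional to $\hat p_k(t)\xi_k(t+1)$, and
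\begin{equation}
\label{eq:Zstep}
Z_{t+1}=Z_t(1+a\zeta_t)\sum_k\hat p_k(t)\xi_k(t+1)\ \ge\ Z_t\sum_kp_k(t)\xi_k(t+1).
\end{equation}
From~\eqref{eq:zeta},~\eqref{eq:Zstep}, and convexity, we get
\begin{equation}
\label{eq:Zmom}
\begin{gathered}
\E[Z_{t+1}\mid\cF_t]=(1+a)Z_t,\qquad
\E[Z_{t+1}^{-1/4}\mid\cF_t]\le Z_t^{-1/4}\,\E[\xi^{-1/4}],\\
\E[Z_{t+1}^2\mid\cF_t]\le(1+2/b)(1+2a)^2Z_t^2 .
\end{gathered}
\end{equation}
Finally, let $Y_k(s,t)=\prod_{r=s+1}^t\xi_k(r)$.
Iterating~\eqref{eq:chain} gives
\begin{equation}
\label{eq:duhamel}
e_k(t)=e_k(s)Y_k(s,t)+\sum_{r=s}^{t-1}\mu_rY_k(r,t),\qquad s\le t.
\end{equation}

\section{Main results}
\label{Sec:Main}
We treat large $\alpha$, $\alpha$ of order one, and polynomially small $\alpha$ in turn.
The letters $c$ and $C$ denote positive constants that do not depend on $N$, $b$, or $L$.

\subsection{Balance estimate}
We begin by bounding the imbalance that the noise of one layer can create.

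\begin{lemma}
\label{lem:noise}
Let $q$ be a probability vector with positive entries, and let $\xi_1,\dots,\xi_N$ be independent copies of $\xi$.
Put $T=\sum_kq_k\xi_k$ and $q_k'=q_k\xi_k/T$.
Then $\E[\cD(q')]\le\cD(q)+4/b$.
\end{lemma}
\begin{proof}
We estimate the three terms in
\[
\cD(q')=\sum_kq_k'\log(Nq_k)+\sum_kq_k'\log\xi_k-\log T .
\]
Let $\nu_k=\E[\xi_k/T]$, so that $\sum_kq_k\nu_k=1$.
If $T'$ is obtained from $T$ by exchanging $\xi_k$ and $\xi_l$, then symmetrization gives
\[
\nu_k-\nu_l=-\tfrac12(q_k-q_l)\,\E\bigl[(\xi_k-\xi_l)^2/(TT')\bigr].
\]
Thus $\nu$ and $q$ are oppositely ordered.
By Chebyshev's sum inequality with weights $q_k$, the first term has expectation at most $\cD(q)$.

For the second term, we use $\log\xi\le\xi-1$ and the gamma integration by parts formula $\E[(\xi-1)F(\xi)]=\frac2b\E[\xi F'(\xi)]$.
They bound its expectation by $\frac2b\E\sum_kq_k'(1-q_k')\le2/b$.
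For the third term, concavity gives $-\E\log T\le-\E\log\xi=\log(b/2)-(\Gamma'/\Gamma)(b/2)\le2/b$.
\end{proof}

\begin{theorem}
\label{thm:balance}
For all $N\ge2$, $b\ge1$, and $\sigma>0$, we have
\begin{equation}
\label{eq:balance}
\sup_{L\ge0}\E[\cD(p(L))]\le\frac4\alpha+\frac{12}b .
\end{equation}
Along any sequence of parameters, the left-hand side tends to zero if and only if $\alpha\to\infty$ and $b\to\infty$.
For $\sigma=1$, this condition is $N=o(\sqrt n)$.
\end{theorem}
\begin{proof}
Write $d_t=\E[\cD(p(t))]$.
Since $\cD$ is convex and vanishes at the uniform vector, $\cD(\hat p(t))\le\cD(p(t))/(1+a\zeta_t)$.
The Cauchy--Schwarz inequality and~\eqref{eq:zeta} give
\[
\E\Bigl[\frac{a\zeta_t}{1+a\zeta_t}\Bigm|\cF_t\Bigr]\ge\frac{a^2}{\E[a\zeta_t(1+a\zeta_t)\mid\cF_t]}\ge\frac a{1+3a}.
\]
By Lemma~\ref{lem:noise}, $d_0\le4/b$ and $d_{t+1}\le(1-\frac a{1+3a})d_t+4/b$.
Induction yields $d_t\le4(1+3a)/(ab)$, which is~\eqref{eq:balance}.

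Conversely, suppose that $\sup_td_t\to0$.
If $t\le\min\{b,1/a\}$, then $\E[Z_t^2]\le CN^2$ by~\eqref{eq:Zmom}.
Exchangeability and the Cauchy--Schwarz and Pinsker inequalities imply
\begin{equation}
\label{eq:close}
\E|e_1(t)-e_2(t)|\le2\,\E\Bigl[\frac{Z_t}N\sum_k\Bigl|p_k(t)-\frac1N\Bigr|\Bigr]\le C\sqrt{d_t}\to0 .
\end{equation}
Taking $t=0$ shows that $b\to\infty$.
Suppose that $\alpha\le A$ along a subsequence, where $A\ge1$, and take $t=\lfloor\varepsilon b\rfloor$ with $0<\varepsilon\le1/A$.
The energy $e_k(t)$ exceeds $X_k=\prod_{r=0}^t\xi_k(r)$ by a nonnegative amount with mean $(1+a)^t-1\le2A\varepsilon$.
By the central limit theorem, $\log X_1$ and $\log X_2$ converge in law to independent $\mathcal N(-\varepsilon,2\varepsilon)$ variables.
Hence $\liminf\E|e_1(t)-e_2(t)|\ge c\sqrt\varepsilon-4A\varepsilon$ with an absolute constant $c$.
For small $\varepsilon$, this contradicts~\eqref{eq:close}.
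\end{proof}

\begin{remark}
\label{rem:fix}
Replacing $\bar\bx$ by $N^{-1/2}\sum_k\bx^k$ amounts to taking $\sigma=\sqrt N$.
The bound~\eqref{eq:balance} then becomes $16/b$ for every $N$ and $L$.
The set of representable layers is unchanged, and so are the approximability estimates of \citet{LPL23}.
\end{remark}

\subsection{Distribution at the threshold}
When $\alpha$ is of order one, the shares follow the law found by \citet{BM} in the mean-field analysis of their wealth model.
Let $\Gamma_s$ denote a gamma variable with shape $s$ and rate $1$.

\begin{theorem}
\label{thm:critical}
Suppose that $N$, $b$, and $L/b$ tend to infinity and that $\alpha\to\alpha_0\in(0,\infty)$.
Then the empirical distribution of $Np_1(L),\dots,Np_N(L)$ converges weakly, in probability, to the law of $\alpha_0/\Gamma_{1+\alpha_0}$.
\end{theorem}
\begin{proof}
The log-sum inequality gives $\cD(p)\ge(\max_kp_k)\log N-\log2$.
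Theorem~\ref{thm:balance} therefore implies, for all parameters and all $t$,
\begin{equation}
\label{eq:max}
\E\bigl[\max_kp_k(t)\bigr]\le\frac{4/\alpha+13}{\log N}.
\end{equation}
Fix $H>0$ and set $s=L-\lfloor Hb\rfloor$.
The process $R_t=Z_t/((1+a)^{t-s}Z_s)$, $s\le t\le L$, is a positive martingale with mean one.
Write $R_{t+1}/R_t=1+\Delta_t$.
By~\eqref{eq:zeta},~\eqref{eq:Zstep}, and $\sum_k\hat p_k^2\le\max_kp_k$,
\[
1+\E[\Delta_t^2\mid\cF_t]\le(1+2a^2)\bigl(1+\tfrac2b\max_kp_k(t)\bigr).
\]
It follows that $\sum_{t=s}^{L-1}\E[\Delta_t^2]\to0$.
Hence $\sum_t\Delta_t$ and $\sum_t\Delta_t^2$ tend to zero in probability, and $R_L\to1$ in probability.
Since $R_L\ge0$ has mean one, the convergence holds in $L^1$, and the martingale property gives $\max_t\E|R_t-1|\to0$.
By~\eqref{eq:zeta}, also $\max_t\E|\zeta_tR_t-1|\to0$.

Now~\eqref{eq:duhamel} reads
\[
R_LNp_k(L)=(1+a)^{s-L}Np_k(s)Y_k(s,L)+\sum_{r=s}^{L-1}a(1+a)^{r-L}\zeta_rR_rY_k(r,L).
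\]
Here $Y_k(r,L)$ has mean one and is independent of $\zeta_rR_r$.
By exchangeability, $\E|(R_L-1)Np_k(L)|=\E|R_L-1|$.
Thus the i.i.d.\ variables $X_k=\sum_{r=s}^{L-1}a(1+a)^{r-L}Y_k(r,L)$ satisfy
\[
\E|Np_k(L)-X_k|\le e^{-\alpha_0H}+o(1).
\]
By Donsker's theorem, $X_k$ converges in law to $\alpha_0\int_0^He^{\sqrt2B_u-(1+\alpha_0)u}\,du$, where $B$ is a Brownian motion.
The identity of \citet{Duf} states that the same integral over $(0,\infty)$, without the factor $\alpha_0$, has the law of $1/\Gamma_{1+\alpha_0}$.
We conclude by applying the law of large numbers and then letting $H\to\infty$.
\end{proof}

\subsection{Cascade of condensation transitions}
For the rest of this section, we work in the following regime.

\begin{assumption}
\label{ass:weak}
As $N\to\infty$,
\begin{enumerate}
\item[(i)] $b$ is either fixed or tends to infinity;
\item[(ii)] $\alpha=N^{-\kappa+o(1)}$ for some $\kappa\in(0,\infty)$;
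\item[(iii)] $L/(b\log N)\to\tau\in(0,\infty]$.
\end{enumerate}
\end{assumption}

For $\sigma=1$ and $N=n^{\beta+o(1)}$ with $1/2<\beta\le1$, condition~(ii) holds with $\kappa=2-1/\beta$.
When $\tau=\infty$, the depth may grow arbitrarily fast.

The strictly convex function
\[
\psi_b(\theta)=b\log\E[\xi^\theta]=b\log\frac{(2/b)^\theta\,\Gamma(b/2+\theta)}{\Gamma(b/2)}
\]
vanishes at $0$ and $1$.
We put $\psi=\psi_b$ if $b$ is fixed, and $\psi(\theta)=\theta^2-\theta$ if $b\to\infty$.
Since $\psi_b''(\theta)=b\sum_{i\ge0}(b/2+\theta+i)^{-2}$, we have $\psi_b\to\psi$ in $C^2([-1/4,2])$ in both cases.

The function $I(\theta)=\theta\psi'(\theta)-\psi(\theta)$ increases strictly on $[0,1]$ from $I(0)=0$.
Let $u_c=1/I(1)$.
Define $\vartheta(u)=1$ for $0\le u\le u_c$, and define $\vartheta(u)\in(0,1)$ by $uI(\vartheta(u))=1$ for $u>u_c$.
Then $\vartheta(u)$ is the minimizing $\theta$ in the first of the two definitions
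\begin{equation}
\label{eq:phi}
\phi(u)=1+\kappa-\min_{0<\theta\le1}\frac{1+u\psi(\theta)}\theta,\qquad
\Phi(U)=\min_{j\in\{1,2,\dots\}}j\,\phi(U/j).
\end{equation}
We shall see that energy which passes through the mean, and then stays in its group for $ub\log N$ layers, is multiplied by about $N^{-\phi(u)}$.
Let $u_*>u_c$ be given by $\vartheta(u_*)=1/(1+\kappa)$, and put $\lambda=\phi(u_*)/u_*$.

\begin{lemma}
\label{lem:var}
The following statements hold.
\begin{enumerate}
\item[\emph{(i)}] The function $\phi$ is $C^1$, convex, and nondecreasing, and it equals $\kappa$ on $[0,u_c]$. If $\phi$ is affine on an interval, then $\vartheta$ is constant there.
\item[\emph{(ii)}] We have $\phi(u)\ge\lambda u$, $\phi(u)-\lambda u\to\infty$ as $u\to\infty$, and $\Phi(U)\le\lambda U+\phi(u_*)$.
\item[\emph{(iii)}] There are $\tau_0=0$ and $\tau_j\in(ju_*,(j+1)u_*)$, $j\ge1$, such that $j$ is the only minimizer for $\Phi(U)$ when $\tau_{j-1}<U<\tau_j$. At $U=\tau_j$, the minimizers are $j$ and $j+1$.
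\end{enumerate}
\end{lemma}
\begin{proof}
Differentiation gives $\phi'=-\psi(\vartheta)/\vartheta$.
The function $\psi(\theta)/\theta$ increases strictly and vanishes at $1$, so~(i) follows.
Next,
\[
\bigl(\phi(u)/u\bigr)'=\bigl(1/\vartheta(u)-1-\kappa\bigr)/u^2 .
\]
Hence $Q(u)=\phi(u)/u$ decreases strictly on $(0,u_*]$ and increases strictly on $[u_*,\infty)$.
This proves the first two claims in~(ii), and the choice $j=\max\{1,\lceil U/u_*\rceil\}$ proves the third.

For~(iii), note that $j\phi(U/j)=UQ(U/j)$.
If $U\le u_*$, the minimizer is $1$.
If $ju_*\le U\le(j+1)u_*$, only $j$ and $j+1$ can be minimizers.
On this interval, $Q(U/j)-Q(U/(j+1))$ increases strictly from a negative to a positive value, and we let $\tau_j$ be its zero.
\end{proof}

We can now define the parameter of the limit law:
\begin{equation}
\label{eq:Theta}
\Theta(\tau)=\vartheta(\tau/j)\quad\text{for }\tau_{j-1}<\tau<\tau_j,\qquad \Theta(\infty)=\frac1{1+\kappa}.
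\end{equation}

To analyze the chain, we divide the layers into blocks of length $b$.
We may assume $\alpha\le1$.
Set
\[
\Lambda=\log N,\quad \delta=\alpha/N,\quad M=\lfloor L/b\rfloor,\quad t_i=L-(M-i)b\quad(0\le i\le M),
\]
and write $z_i=Z_{t_i}$, $\cG_i=\cF_{t_i}$, and $y_k(i,l)=Y_k(t_i,t_l)$.
Then $y_k(i,l)$ is independent of $\cG_i$, and $\E[y_k(i,l)^\theta]=e^{(l-i)\psi_b(\theta)}$.
For $0\le i<l\le M$, let
\[
V_k(i,l)=\sum_{r=t_i}^{t_{i+1}-1}\mu_rY_k(r,t_l).
\]
This is the part of $e_k(t_l)$ that last passed through the mean in the $i$th block.
We treat the input as a block with index $-1$ by setting $V_k(-1,l)=e_k(t_0)y_k(0,l)$ and $z_{-1}=1/\delta$, with $\cG_{-1}$ trivial.
By~\eqref{eq:duhamel},
\begin{equation}
\label{eq:decomp}
e_k(t_l)=\sum_{i=-1}^{l-1}V_k(i,l),\qquad V_k(i,l)=V_k(i,i+1)\,y_k(i+1,l),
\end{equation}
and $V_k(i,i+1)$ is $\cG_{i+1}$-measurable.

\begin{lemma}
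\label{lem:mom}
For $i\ge-1$, $l>i$, and $0\le\theta\le2$, whenever the indices are at most $M$, we have
\begin{gather}
\E[V_k(i,l)^\theta\mid\cG_i]\le C(\delta z_i)^\theta e^{(l-i)\psi_b(\theta)},\label{eq:pos}\\
\E[e_k(t_{i+2})^{-1/4}\mid\cG_i]\le C(\delta z_i)^{-1/4},\quad
\E[z_{i+1}^{-1/4}\mid\cG_i]\le C(\alpha z_i)^{-1/4}.\label{eq:neg}
\end{gather}
\end{lemma}
\begin{proof}
Let $i\ge0$.
By~\eqref{eq:chain},~\eqref{eq:zeta}, and~\eqref{eq:Zmom}, each of the $b$ terms of $V_k(i,i+1)$ has conditional $L^2$-norm at most $Caz_i/N$.
Their sum therefore has conditional $L^2$-norm at most $C\delta z_i$.
The same estimate, applied to~\eqref{eq:duhamel} with $s=0$ and $t=t_0<b$, gives $\E[e_k(t_0)^2]\le C$, which is the corresponding bound for $i=-1$.
Jensen's inequality and~\eqref{eq:decomp} now yield~\eqref{eq:pos}.

Given $\bx_0,\dots,\bx_{r-1}$, the vector $\bar\bx_r$ is a centered Gaussian with covariance $N^{-2}(Z_{r-1}+N\mu_{r-1})I$.
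Hence $\mu_r\ge aZ_{r-1}\xi_r'/N$, where $\xi_r'$ is a function of $\bx_0,\dots,\bx_r$ that has the law of $\xi$ and is independent of $\bx_0,\dots,\bx_{r-1}$.
For $i\ge0$, it follows that
\[
e_k(t_{i+2})\ge\frac\delta b\sum_{r=t_i+1}^{t_{i+1}}Z_{r-1}\,\xi_r'\,Y_k(r,t_{i+2}).
\]
By~\eqref{eq:Zmom}, each summand has conditional moment of order $-1/4$ at most $z_i^{-1/4}(\E\xi^{-1/4})^{2b}=z_i^{-1/4}e^{2\psi_b(-1/4)}$.
Convexity gives the first bound in~\eqref{eq:neg}.
The second follows from~\eqref{eq:Zmom} and $\alpha\le1$.
For $i=-1$, both bounds follow from $e_k(t)\ge\prod_{r=0}^t\xi_k(r)$ and convexity, since $t_1<2b$ and $\alpha z_{-1}=N$.
\end{proof}

The next lemma shows that $\phi$ governs the total energy.
Its proof uses the fractional moment and tilting arguments familiar from the random energy model.

\begin{lemma}
\label{lem:rem}
Fix $H>0$.
There are $\varepsilon_N\to0$ such that the following holds with probability tending to one.
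For all $-1\le i<l\le M$ with $M-i\le H\Lambda$, and with $u=(l-i)/\Lambda$,
\begin{align}
\sum_kV_k(i,l)&\le z_iN^{-\phi(u)+\varepsilon_N},\label{eq:U}\\
\sum_ke_k(t_i)y_k(i,l)&\le z_iN^{1+\kappa-\phi(u)+\varepsilon_N}\qquad\text{if }i\ge0,\label{eq:U2}\\
z_l&\ge z_iN^{-\Phi(u)-\varepsilon_N}\ge z_iN^{-\phi(u)-\varepsilon_N}.\label{eq:L}
\end{align}
\end{lemma}
\begin{proof}
There are $O(\Lambda^2)$ pairs $(i,l)$.
It is thus enough to show that, with any fixed $\varepsilon>0$ in place of $\varepsilon_N$, each bound fails with probability $O(N^{-c})$, uniformly in the pair.

Take $\theta=\vartheta(u)\in[\vartheta(H),1]$.
Subadditivity of $x^\theta$ and~\eqref{eq:pos} give
\begin{equation}
\label{eq:frac}
\E\Bigl[\Bigl(\sum_kV_k(i,l)/z_i\Bigr)^\theta\Bigr]\le CN\delta^\theta e^{(l-i)\psi_b(\theta)}=N^{-\theta\phi(u)+o(1)}.
\end{equation}
Markov's inequality proves~\eqref{eq:U}.
The same argument, starting from $e_k(t_i)\le z_i$, proves~\eqref{eq:U2}.

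We first prove the lower bound with $\phi$ in place of $\Phi$.
For $l=i+1$, it follows from the second bound in~\eqref{eq:neg}.
Let $l\ge i+2$.
By the first bound in~\eqref{eq:neg} and two applications of Markov's inequality, with probability $1-O(N^{-\varepsilon/16})$ at least $N/2$ groups satisfy $e_k(t_{i+2})\ge\delta z_iN^{-\varepsilon/4}$.
We call these groups good, and condition on $\cG_{i+2}$.

By the definition of $\vartheta$, the value $\theta=\vartheta(u)$ satisfies
\[
uI(\theta)\le1,\qquad 1+\kappa-\phi(u)=1-uI(\theta)+u\psi'(\theta).
\]
Replace it by $\theta=(1-\eta)\vartheta(u)$, with $\eta>0$ so small that the last expression changes by at most $\varepsilon/4$ for all $u\in[0,H]$.
By compactness, $1-uI(\theta)$ is now bounded below by a positive constant on $[0,H]$.

Under the law of $y=y_k(i+2,l)$ tilted by $y^\theta$, the variable $\log y$ has mean $(u\psi'(\theta)+o(1))\Lambda$ and variance $O(\Lambda)$.
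With tilted probability at least $1/2$, it lies within $\Lambda^{2/3}$ of this mean.
Undoing the tilt, we find that $y\ge N^{u\psi'(\theta)-o(1)}$ with probability at least $N^{-uI(\theta)-o(1)}$.
By Chebyshev's inequality, with probability $1-O(N^{-c})$ this happens for at least $N^{1-uI(\theta)-o(1)}$ good groups.
Their contribution to $z_l$ is at least $z_iN^{-\phi(u)-\varepsilon}$ for large $N$.

Finally, the minimizing $j$ in $\Phi(u)$ is bounded for $u\le H$, and equals $1$ for $u\le u_*$.
Splitting $[i,l]$ into $j$ nearly equal parts and applying the bound just proved to each part gives~\eqref{eq:L}.
\end{proof}

We next determine when the output energy last passed through the mean.
Write $u(i)=(M-i)/\Lambda$.

\begin{lemma}
\label{lem:age}
If $\tau<\infty$, then $\log(z_M/z_{-1})/\Lambda\to-\Phi(\tau)$ in probability.
If $\tau\in(0,\infty]$ is not one of the $\tau_j$, then for every $\gamma>0$ there is $H>0$ such that the set
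\[
\cA=\{-1\le i<M:\ u(i)\le H,\ |\vartheta(u(i))-\Theta(\tau)|\le\gamma\}
\]
satisfies $z_M^{-1}\sum_{i\in\cA}\sum_kV_k(i,M)\to1$ in probability.
\end{lemma}
\begin{proof}
If $\tau<\infty$, take $H=\tau+1$ and $i_*=-1$.
If $\tau=\infty$, take $i_*=M-\lfloor H\Lambda\rfloor$, with $H$ chosen below.
We argue deterministically on the event of Lemma~\ref{lem:rem}.
For $l>i_*$, we have
\begin{equation}
\label{eq:renew}
z_l=\sum_{i=i_*}^{l-1}\Bigl(\sum_kV_k(i,l)\Bigr)+\Bigl(\sum_ke_k(t_{i_*})y_k(i_*,l)\Bigr),
\end{equation}
where the last term, called the remainder, is absent if $\tau<\infty$.
Call a bracketed term large if it is at least $z_l/\Lambda^2$.
There are $O(\Lambda)$ terms, so a large term exists, and the other terms add up to $O(z_l/\Lambda)$.
For the second assertion, it suffices to show that, for large $N$, every large term of $z_M$ has an index in $\cA$.

Start from any large term of $z_M$.
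If its index $i$ exceeds $i_*$, choose a large term of $z_i$, and continue until the index $i_*$ or a remainder is reached.
Let $u_1,\dots,u_J$ be the successive values of $(l-i)/\Lambda$ for the indexed terms that were chosen, and let $U=\sum_ru_r$.
Let $v=(l-i_*)/\Lambda$ if we end at the remainder of $z_l$, and $v=0$ otherwise.
Applying~\eqref{eq:U} at each step gives
\begin{equation}
\label{eq:path}
z_M\le z_{M-U\Lambda}\,N^{-\sum_r(\phi(u_r)-o(1))},
\end{equation}
with $o(1)$ uniform in $r$.
Comparison with~\eqref{eq:L} yields $\sum_r(\phi(u_r)-o(1))\le\Phi(U)+o(1)$.
Since $\phi\ge\kappa>0$, the number $J$ is bounded.
For $J\ge1$, Jensen's inequality gives
\begin{equation}
\label{eq:jensen}
\Phi(U)\le J\phi(U/J)\le\sum_r\phi(u_r)\le\Phi(U)+o(1).
\end{equation}
If $\tau<\infty$, then $M-U\Lambda=-1$ and $U\to\tau$.
The first assertion follows from~\eqref{eq:L},~\eqref{eq:path}, and~\eqref{eq:jensen}.

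Suppose that, for infinitely many $N$, some outcome has a large term of $z_M$ without an index in $\cA$.
Start from that term and pass to a subsequence along which $J$ is constant and $u_1,\dots,u_J,v$ converge.
We use the same letters for the limits.
If $J\ge1$, then~\eqref{eq:jensen} becomes a chain of equalities.
Thus $J$ is a minimizer for $\Phi(U)$, and $\phi$ is affine on the interval spanned by the $u_r$.
Lemma~\ref{lem:var}(i) gives
\begin{equation}
\label{eq:equal}
\vartheta(u_1)=\vartheta(U/J).
\end{equation}
For $\tau<\infty$, this says that $\vartheta(u_1)=\Theta(\tau)$, a contradiction.

For $\tau=\infty$, we have $U+v=H$.
Combining~\eqref{eq:path},~\eqref{eq:U2}, and~\eqref{eq:L} for the pair $(i_*,M)$ gives
\[
\sum_r\phi(u_r)+\phi(v)-1-\kappa\le\Phi(H).
\]
This also holds if no remainder was reached, because $\phi(0)=\kappa$.
By Lemma~\ref{lem:var}(ii), $\phi(v)-\lambda v\le1+\kappa+\phi(u_*)$, and hence $v\le v_0$ for a constant $v_0$ independent of $H$.
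By Lemma~\ref{lem:var}(iii), we may choose $H>v_0$ so large that $|\vartheta(U'/j)-\vartheta(u_*)|<\gamma$ whenever $U'\ge H-v_0$ and $j$ is a minimizer for $\Phi(U')$.
Then $U\ge H-v_0>0$, so $J\ge1$, and~\eqref{eq:equal} again gives a contradiction.
\end{proof}

For $0<\theta<1$, the Poisson--Dirichlet law $\PD(\theta)$ is the law of the points of a Poisson process on $(0,\infty)$ with intensity $x^{-1-\theta}dx$, ranked in decreasing order and divided by their sum.
We now state the principal result.

\begin{theorem}
\label{thm:cascade}
Suppose that Assumption~\ref{ass:weak} holds and that $\tau\notin\{\tau_1,\tau_2,\dots\}$.
Let $\theta=\Theta(\tau)$ be given by~\eqref{eq:Theta}.
\begin{enumerate}
\item[\emph{(i)}] If $\theta<1$, the decreasing rearrangement of $p(L)$ converges in law, in $\ell^1$, to $\PD(\theta)$.
\item[\emph{(ii)}] If $\theta=1$, then $\max_kp_k(L)\to0$ in probability.
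\item[\emph{(iii)}] If $\tau<\infty$, then $\log(\|\bx_L\|^2/\|\bx_0\|^2)/\log N\to\kappa-\Phi(\tau)$ in probability.
\end{enumerate}
In particular, $\E\sum_kp_k(L)^2\to1-\Theta(\tau)$.
The function $\Theta$ is nonincreasing between consecutive $\tau_j$, and at every $\tau_j$, $j\ge1$, it jumps from a value below $1/(1+\kappa)$ to a value above $1/(1+\kappa)$.
\end{theorem}
\begin{proof}
Assertion~(iii) follows from Lemma~\ref{lem:age}, since $z_{-1}=N^{1+\kappa+o(1)}$ and $Z_0/N\to1$ in probability.
The last assertion follows from the monotonicity of $\vartheta$ and $\tau_j/(j+1)<u_*<\tau_j/j$.

To prove~(i) and~(ii), we integrate by parts in the noise of the last layers.
Fix $0<w<\min\{u_c,\tau,1/(2\psi(2))\}$, let $m=\lfloor w\Lambda\rfloor$, and put
\[
s_k=\log y_k(M-m,M),\quad
\tilde e_k=e_k(t_{M-m})e^{s_k}=\sum_{i<M-m}V_k(i,M),\quad
\tilde p_k=\frac{\tilde e_k}{\sum_l\tilde e_l}.
\]
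The $s_k$ are i.i.d.\ and independent of $\cG_{M-m}$.

\emph{Step 1: recent contributions of the mean.}
We claim that, in probability,
\begin{equation}
\label{eq:young}
\max_k\frac{e_k(L)-\tilde e_k}{z_M}\to0,\qquad\text{and}\qquad
\sum_k\frac{e_k(L)-\tilde e_k}{z_M}\to0\ \text{ if }\theta<1 .
\end{equation}
For $i\ge M-m$, we have $\phi(u(i))=\kappa$ and $\vartheta(u(i))=1$.
The second claim is thus Lemma~\ref{lem:age} with $\gamma<1-\theta$.
For the first, \eqref{eq:pos} gives $\E\sum_k(V_k(i,M)/(\delta z_i))^2\le CN^{3/2}$.
Hence $\max_kV_k(i,M)\le\delta z_iN^{7/8}$ with probability $1-O(N^{-1/4})$.
On the other hand, $z_M\ge\delta z_iN^{1-o(1)}$ by~\eqref{eq:L}.
Summing over the $m$ values of $i$ proves the claim.

\emph{Step 2: growth rate of the groups that carry the energy.}
For $\eta>0$, let $\cB=\{k:|s_k/m-\psi'(\theta)|>\eta\}$.
We claim that
\begin{equation}
\label{eq:bad}
z_M^{-1}\sum_{k\in\cB}\tilde e_k\to0\quad\text{in probability}.
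\end{equation}
Apply Lemma~\ref{lem:age} with $\gamma$ so small that $|\psi'(\theta')-\psi'(\theta)|\le\eta/2$ whenever $|\theta'-\theta|\le\gamma$.
It remains to treat the $O(\Lambda)$ indices $i\in\cA$ with $i<M-m$.
For such an index, let $\theta'=\vartheta(u(i))$.
Under the tilt by $e^{\theta's_k}$, the cumulant generating function of $s_k$ is $m(\psi_b(\theta'+\cdot)-\psi_b(\theta'))$.
Chernoff's bound gives
\[
\E\bigl[e^{\theta's_k}\mathbf 1_{\{k\in\cB\}}\bigr]\le N^{-c}e^{m\psi_b(\theta')}
\]
for large $N$, with $c$ independent of $i$.
Since $V_k(i,M)=V_k(i,M-m)e^{s_k}$, the computation~\eqref{eq:frac} now yields
\[
\E\Bigl[\Bigl(\sum_{k\in\cB}V_k(i,M)/z_i\Bigr)^{\theta'}\Bigr]\le N^{-\theta'\phi(u(i))-c+o(1)}.
\]
Thus $\sum_{k\in\cB}V_k(i,M)\le z_iN^{-\phi(u(i))-c/2}$, except with probability at most $N^{-c/2+o(1)}$.
A union bound and~\eqref{eq:L} prove~\eqref{eq:bad}.

\emph{Step 3: integration by parts.}
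The density of $\log\xi$ is proportional to $\exp(\frac b2(x-e^x))$.
Its convolution power $f$, the density of $s_k$, is smooth, positive, and log-concave.
Hence $\rho=-f'/f$ is nondecreasing.
For $\theta'\in[0,2]$, the density proportional to $e^{\theta'x}f(x)$ is unimodal, with mean $m\psi_b'(\theta')$ and variance $O(m)$, and $\rho=\theta'$ at its mode.
The mode of a unimodal law lies within $\sqrt3$ standard deviations of its mean~\citep{JR}.
Fix $0<\varepsilon<\theta$ and use this for $\theta'=\theta\pm\varepsilon$.
Since $\psi'$ increases strictly, there is $\eta>0$ such that, for large $N$,
\[
|\rho(x)-\theta|\le\varepsilon\qquad\text{whenever }|x/m-\psi'(\theta)|\le2\eta .
\]
We use this $\eta$ to define $\cB$.
Let $\chi$ be a smooth function with values in $[0,1]$ that is supported in the displayed interval, equals one when $|x/m-\psi'(\theta)|\le\eta$, and satisfies $|\chi'|=O(1/m)$.

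Write $S_r=\sum_k\tilde p_k^{\,r}$ and $\partial_k=\partial/\partial s_k$.
For $d\ge0$ and positive integers $r,r_1,\dots,r_d$, put $\Pi=\prod_hS_{r_h}$ and $F_k=\tilde p_k^{\,r}\Pi$.
Integration by parts in $s_k$ gives $\E[\chi(s_k)\partial_kF_k]=\E[(\chi\rho-\chi')(s_k)F_k]$.
Since $\sum_kF_k\le1$, we obtain
\begin{equation}
\label{eq:ibp}
\Bigl|\E\sum_k\chi(s_k)(\partial_kF_k-\theta F_k)\Bigr|\le\varepsilon+o(1).
\end{equation}
The derivatives are computed from
\begin{equation}
\label{eq:der}
\partial_k\tilde p_k=\tilde p_k(1-\tilde p_k),\qquad \partial_kS_r=r\tilde p_k^{\,r}-r\tilde p_kS_r .
\end{equation}

\emph{Step 4: the case $\theta=1$.}
With $r=1$ and $\Pi=1$, \eqref{eq:ibp} gives $\E\sum_{k\notin\cB}\tilde p_k^{\,2}\le\varepsilon+o(1)$.
Since $\tilde e_k/z_M\le\tilde p_k$, \eqref{eq:young} and~\eqref{eq:bad} imply $\limsup\E[\max_kp_k(L)]\le\sqrt\varepsilon$.
This proves~(ii).

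\emph{Step 5: the case $\theta<1$.}
By~\eqref{eq:young} and~\eqref{eq:bad}, both $\|p(L)-\tilde p\|_1$ and $\sum_{k\in\cB}\tilde p_k$ tend to zero in probability.
Since $|\partial_kF_k|+F_k\le C\tilde p_k$, we may remove $\chi$ from~\eqref{eq:ibp} and then let $\varepsilon\to0$.
With $R=r+\sum_hr_h$, \eqref{eq:der} turns the result into
\begin{equation}
\label{eq:gg}
R\,\E[S_{r+1}\Pi]=(r-\theta)\E[S_r\Pi]+\sum_hr_h\E\Bigl[S_{r+r_h}\prod_{h'\ne h}S_{r_{h'}}\Bigr]+o(1).
\end{equation}
The monomial on the left has total index $R+1$, and those on the right have total index $R$.
Since $S_1=1$, induction shows that all joint moments of $S_2,S_3,\dots$ converge, and that their limits are determined by~\eqref{eq:gg}.

The power sums of $\PD(\theta)$ satisfy~\eqref{eq:gg} without the error term.
To see this, sample labels independently from a $\PD(\theta)$ vector.
Given the partition formed by the first $R$ labels, the next label joins a class of size $q$ with probability $(q-\theta)/R$~\citep[Section~3.2]{Pit}.
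Divide the first $R$ labels into batches of sizes $r,r_1,\dots,r_d$, and consider the event that each batch is constant.
On this event, the class of the first label has size $r$ plus the sum of those $r_h$ whose batch has the same label.
The probability that this event occurs and the next label joins that class is $\E[S_{r+1}\Pi]$, which gives the identity.

The map $p\mapsto(\sum_kp_k^r)_{r\ge2}$ is continuous and injective on the set of nonincreasing nonnegative sequences with sum at most one, which is compact in the product topology.
Hence the ranked shares converge in law to $\PD(\theta)$ in this topology.
The limit has sum one almost surely, so the convergence also holds in $\ell^1$.
This proves~(i), and~\eqref{eq:gg} with $r=1$ and $\Pi=1$ gives $\E\sum_kp_k(L)^2\to1-\theta$.
\end{proof}

\begin{remark}
For $\sigma=1$, $N=n^{\beta+o(1)}$, and $L/(b\log N)\to\infty$, the limit is $\PD(\beta/(3\beta-1))$.
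In the depthwise case $N=n$, it is $\PD(1/2)$, and any depth $L$ with $L/\log n\to\infty$ suffices to reach it.
\end{remark}

\section{Comparison with existing works}
\label{Sec:Comp}
The estimates of \citet{LPL23} concern the best choice of weights in one layer, so they are insensitive to the normalization of the mean.
Our results show that this normalization decides the behavior of a deep stack at initialization.
For dense Gaussian layers, the reduction to products of chi-square variables is classical~\citep{CN}, and the fluctuations are governed by the ratio of depth to width~\citep{HN}.
There the output direction is uniform at every depth, so no condensation occurs.
For plain group convolution, the energies are independent products.
This is a version of the random energy model of \citet{Der}, which has a single freezing transition; see also \citet{BBM}.
It corresponds to keeping $j=1$ in~\eqref{eq:Theta}.

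The chain~\eqref{eq:chain} is a discrete relative of the model of \citet{BM}, with a random redistribution rate.
The inverse gamma law in Theorem~\ref{thm:critical} is theirs.
They let $N\to\infty$ first, and \citet{Medo} pointed out that the mean-field approximation has a limited time range when $N$ is finite.
What Theorem~\ref{thm:critical} adds is weak convergence for BGC with no upper restriction on the depth.

The closest precedent for Theorem~\ref{thm:cascade} that we know is the nonrigorous analysis of \citet{BBL}.
They apply the random energy model to the analogue of~\eqref{eq:duhamel}, an idea that we also use, and predict a partially localized phase for heterogeneous growth rates at fixed coupling.
For homogeneous rates, they note a crossover at coupling of order $1/\log N$, and~\eqref{eq:max} proves its delocalized side for our chain.
Their calculation assumes that the mean grows exponentially at a constant rate.
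By Theorem~\ref{thm:cascade}(iii), this fails in our regime at depths of order $b\log N$, and the cascade arises from the corners of $\Phi$.
We have not found the cascade, or the repeated dissolution of the condensate, in the earlier literature.

Localization under a global coupling has also been studied heuristically for Lyapunov vectors~\citep{Tak}, and rigorously for polymers on the complete graph with i.i.d.\ edge weights~\citep{CMR}.
Finally,~\eqref{eq:gg} is a form of the identities of \citet{GG}.
Using them to identify a Poisson--Dirichlet limit is an established method~\citep{Tal,AZ}.
Here we obtain them from the log-concavity of the noise in the last layers, which covers bounded and growing $b$ in one argument.

\section{Numerical examples}
\label{Sec:Num}
In this section, we evaluate the formulas of Theorem~\ref{thm:cascade} for $b\to\infty$; no simulation is involved.
In this case $\vartheta(u)=\min\{1,u^{-1/2}\}$ and $\phi(u)=\kappa+(\sqrt u-1)_+^2$, so that $j\phi(\tau/j)$ is the expression~\eqref{eq:intro}.
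Equating its values at $j$ and $j+1$ gives
\[
\sqrt{\tau_j}=
\begin{cases}
\sqrt j+\sqrt\kappa,&\text{if }\sqrt\kappa<\sqrt{j+1}-\sqrt j,\\[2pt]
\frac{1+\kappa}2\bigl(\sqrt j+\sqrt{j+1}\bigr),&\text{otherwise.}
\end{cases}
\]
The first condensate appears at $\tau=1$.
In the first case above, the condensate dissolves completely at $\tau_j$ and appears again at $\tau=j+1$.
For $\kappa<1$, this happens exactly when $j<(1-\kappa)^2/(4\kappa)$.
The number of complete dissolutions is therefore positive for $\kappa<3-2\sqrt2$, and it grows like $1/(4\kappa)$ as $\kappa\to0$.
Table~\ref{tab:values} shows two examples.

\begin{table}[ht]
\centering
\caption{Transition depths, in units of $b\log N$, and the limit of $\E\sum_kp_k^2$ just before and after each transition, for $\sigma=1$.}
\label{tab:values}
\resizebox{\textwidth}{!}{
\begin{tabular}{cc|cc|cc|cc|c}
\toprule
$N$&$\kappa$&$\tau_1$&jump&$\tau_2$&jump&$\tau_3$&jump&$\tau=\infty$\\
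\midrule
$n^{9/17}$&$1/9$&$1.78$&$0.250\to0$&$3.06$&$0.191\to0.009$&$4.30$&$0.165\to0.035$&$1/10$\\
$n^{2/3}$&$1/2$&$3.28$&$0.448\to0.219$&$5.57$&$0.401\to0.266$&$7.83$&$0.381\to0.285$&$1/3$\\
\bottomrule
\end{tabular}}
\end{table}

\section{Conclusion}
\label{Sec:Conc}
We determined when the intergroup mean balances a deep linear stack of BGC layers at initialization.
With equal weight variances, it does so exactly when $N=o(\sqrt n)$.
With polynomially more groups, the energy condenses, and its distribution passes through an explicit infinite sequence of transitions as the depth grows.
Dividing the sum of the groups by $\sqrt N$ instead of $N$ keeps the expected imbalance below $16/b$ at every depth.

We close with the limitations of the analysis.
Theorem~\ref{thm:cascade} is asymptotic, and we have not proved a rate of convergence.
It does not give the law of the shares at the transition depths themselves, or when $\alpha\to0$ more slowly than every power of $N$.
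We also make no claim about trained or nonlinear networks.
An activation with nonzero mean, such as ReLU, removes the cancellation in $\bar\bx$ on which~\eqref{eq:zeta} rests, and the corresponding phase diagram remains to be found.

\end{document}
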